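# Sharp Limits on the Gain from Location-Aware Leasing in a Small-Cell Video Caching Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the small-cell caching game of Li et al., a network service provider (NSP) leases randomly chosen base stations to video retailers at linear prices. We determine how far the resulting profits can be raised if the NSP may write arbitrary contracts and assign each station knowing the positions of all stations and users. The network is Poisson and interference-limited, with Rayleigh fading, equally popular file groups and a fixed download surcharge. Under nearest-station association, the sum profit of uniform pricing can be raised by a factor of at most $e/(e-1)$. If the surcharge equals the back-haul cost, the NSP's equilibrium profit can be raised by a factor of at most $e/(2\sqrt e-2)\approx2.095$. Both factors are approached with sparse users, low coverage thresholds and suitable retailer preferences. We also find the exact worst-case factor for every channel and every surcharge. The constant $e/(e-1)$ remains sharp if both schemes may use any covering station and the NSP also knows the fading. This follows from an inequality for log-concave sequences and a proof that the $n$-coverage probabilities of the network are log-concave in $n$.

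## I. Introduction

Storing popular videos at small-cell base stations (SBSs) shortens downloads for mobile users (MUs) and relieves the back-haul. The storage belongs to a network service provider (NSP), whereas the videos belong to video retailers (VRs). The value of caching therefore depends on how the storage is leased.

In [1], Li et al. model this market as a Stackelberg game on a Poisson network. Their non-uniform pricing scheme (NUPS) maximizes the NSP's profit, and their uniform pricing scheme (UPS) maximizes the sum profit of all parties. Both statements concern a restricted market. Rent is linear in the number of SBSs, and each VR receives an independent thinning of the SBSs, regardless of where any station or user is. We ask how much these restrictions can cost.

Each restriction has been relaxed before. In [2], placement is optimized for a known topology. In [3], the best independent placement is found for a given distribution of the number of covering stations, and in [4], spatially dependent rules are shown to improve on it. In [5], independent caching is shown to be order-optimal in a protocol model of device-to-device communication. On the commercial side, [6] designs contracts for the leasing market, and [7] studies caching games with budget and storage constraints. We know of no earlier sharp comparison of the schemes of [1] with all contracts and all location-dependent assignments.

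In this paper we make that comparison, for the model specified in Section II. Our contributions are the following.

1. The UPS earns at least $1-1/e$ of the best possible sum profit. The constant is sharp both when an MU tries only the nearest SBS holding its video and when it may use any covering SBS.
2. For nearest-SBS association, we find the exact worst-case gain in the NSP's profit over the NUPS, for every channel and surcharge. For the surcharge of [1], its supremum is $e/(2\sqrt e-2)$.
3. In the same setting there is a threshold. Location information increases the worst-case gain if and only if the surcharge is below $\kappa_0\approx1.23$ times the back-haul cost.
4. Suppose that the competing scheme alone may use any covering SBS and knows the fading. For the surcharge of [1], the sharp factors become $2$ for the sum profit and $8/3$ for the NSP's profit.

The upper bounds hold for all node intensities. The matching examples need MUs that are sparse relative to the SBSs, and we do not claim sharpness for dense MUs.

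The constant $e/(e-1)$ is familiar as the correlation gap of submodular functions [8]. That result does not give ours, because our benchmark adapts to the network. Indeed, the gap is unbounded for general coverage laws (Remark 1). We use a hazard-rate condition, of the kind used for random horizons in prophet inequalities [9]. The $n$-coverage probabilities were computed in [10] and linked to the Poisson–Dirichlet process in [11]. Our proof of their log-concavity uses a decomposition due to Pitman and Yor [12] and an argument from reliability theory [13].

Sections II and III present the system and profit models, and Section IV states the problem. Section V gives the main bounds, while Section VI treats two further settings. Numerical values and conclusions follow in Sections VII and VIII.

## II. System Model

### A. Network Model

The SBSs and MUs form independent homogeneous Poisson point processes (PPPs) $\Phi$ and $\Psi$ in the plane, with intensities $\lambda$ and $\zeta$. All SBSs transmit at equal power. Links have path-loss exponent $\alpha>2$ and independent Rayleigh fading, and we write $a=2/\alpha$. As in the analysis of [1], noise is neglected. An SBS *covers* an MU if its signal-to-interference ratio there is at least $\delta>0$. Probabilities refer to a typical MU at the origin.

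### B. Popularity and Preferences

There are $V$ VRs, chosen by the MUs with arbitrary probabilities $q_1\ge\dots\ge q_V>0$. Each VR offers $F$ file groups. In [1], the popularity of the groups is unknown at placement, and the profits do not depend on it. We therefore take the groups to be equally popular.

An *item* is one file group of one VR, and an SBS stores at most one item. There are $M=VF$ items. Their request probabilities $w_1\ge\dots\ge w_M$ are the numbers $q_v/F$, each repeated $F$ times. Requests are independent of the network and of the placement.

### C. Video Placement and Download

We consider two association rules.

- *Nearest association* (NA): a request is served locally if the nearest SBS holding the item covers the MU. This is the event evaluated in [1, Appendix A], on which all the profit formulas of [1] rest.
- *Covering association* (CA): a request is served locally if any SBS holding the item covers the MU. This is the event described in [1, Section II-C].

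A *leasing rule* is a translation-equivariant, possibly randomized assignment of items to SBSs. A *blind* rule assigns items in an i.i.d. manner, independently of the network. An *informed* rule may depend on $\Phi$ and $\Psi$, and under CA also on all fading gains. The *hit ratio* $H$ is the probability that a request is served locally.

## III. Profit Modeling

Each local download saves the NSP the back-haul cost $s^{bh}$ and earns the VR a fixed surcharge $s^{ld}=\kappa s^{bh}$. The game in [1] is solved for $\kappa=1$. We measure profit per unit area and time in units of $\zeta Ks^{bh}$, where $K$ is the request rate of an MU. The sum profit is then $(1+\kappa)H$.

### A. Hit Probability of a Blind Rule

Rank the SBSs by increasing distance from the typical MU under NA, and by decreasing received power under CA. In both cases, a request succeeds exactly when the best-ranked SBS holding the item covers the MU. Let $P_n$ be the probability that the SBS of rank $n$ covers it. An item stored independently with probability $p$ has hit probability

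$$h(p)=\sum_{n\ge1}p(1-p)^{n-1}P_n. \tag{1}$$

The sequence $P_n$ is nonincreasing (Appendix A). Hence $h(p)=1-\mathbb E(1-p)^{\mathcal N}$, where $\Pr(\mathcal N\ge n)=P_n$. In particular, $h$ is continuous, concave and strictly increasing on $[0,1]$.

Under NA, [1, Theorem 1] states that $h(p)=p/(C+\Theta p)$, with constants that can be written as

$$C=\frac{\pi a\,\delta^a}{\sin\pi a},\qquad \Theta=\int_0^1\frac{dt}{1+\delta t^{1/a}}\in\Big(\frac1{1+\delta},1\Big).$$

Put $b=\Theta/C$ and $r=b/(1+b)$. Expanding $h(p)/p$ in powers of $1-p$ gives

$$P_n=r^n/\Theta\qquad\text{under NA}. \tag{2}$$

Note that $r\to1$ as $\delta\to0$. Under either association rule, $\sum_nP_n$ is the mean number of covering SBSs, which equals $1/C$ by (2).

### B. Profits in the Stackelberg Game

At price $s_v$, VR $v$ rents a fraction $\tau_v=Fp_v\in[0,1]$ of the SBSs so as to maximize $\kappa q_vh(p_v)-\lambda s_v\tau_v$. Ties are resolved in favor of the NSP. The highest price inducing $p_v>0$ satisfies $\lambda s_v=\kappa q_vh'(p_v)/F$. The NSP's equilibrium profit under the NUPS is therefore

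$$S^N=\max\Big\{\sum_vq_v\big[h(p_v)+\kappa p_vh'(p_v)\big]:\ p_v\ge0,\ F\sum_vp_v\le1\Big\}. \tag{3}$$

The UPS charges one market-clearing price and attains the best blind hit ratio,

$$H^U=\max\Big\{\sum_nw_nh(p_n):\ \mathbf p\in[0,1]^M,\ \sum_np_n\le1\Big\}. \tag{4}$$

To see this, let $\nu$ be the largest Lagrange multiplier of the sum constraint, which is binding. By concavity, (4) has a solution that is constant over the items of each VR. The price $\kappa\nu/\lambda$ induces this solution. The NSP then earns $S^U=H^U+\kappa\nu\le S^N$, and

$$\sum_nw_nh(p_n)\le H^U+\nu\Big(\sum_np_n-1\Big)\qquad\text{for all }\mathbf p\in[0,1]^M. \tag{5}$$

For $\kappa=0$, formula (3) reduces to $H^U$.

## IV. Problem Formulation

Let $H^\star$ be the supremum of $H$ over informed rules. We allow any contracts that leave each VR a nonnegative expected profit. The supremum of the NSP's profit is then

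$$S^\star=(1+\kappa)H^\star,$$

since the NSP cannot earn more than the sum profit and can collect all of it through fixed fees.

**Problem 1.** Find the suprema of the sum-profit gain $H^\star/H^U$ and of the NSP's gain $S^\star/S^N$.

The following lemma removes the optimization over spatial rules.

**Lemma 1.** *Under NA or CA,*

$$H^\star\le\bar H\triangleq\sum_{n=1}^Mw_nP_n.$$

*Moreover, $H^\star\to\bar H$ as $\zeta/\lambda\to0$ with the other parameters fixed.*

*Proof:* See Appendix A. ∎

None of $H^U$, $S^N$ and $\bar H$ depends on $\zeta$ or $\lambda$. We may thus replace $H^\star$ by $\bar H$ in any supremum that includes the intensities.

## V. Limits on the Achievable Profits

### A. The Sum Profit

We look for a blind rule under which item $n$ obtains a fixed fraction of $P_n$, for every $n$ at once. The next lemma bounds the storage needed.

**Lemma 2.** *Let $P_1\ge P_2\ge\dots\ge0$ be summable and log-concave, i.e., $P_{n+1}^2\ge P_nP_{n+2}$, with $0<P_1\le1$. Define $h$ by (1). For $0<c<1$, let $p_n$ solve $h(p_n)=cP_n$. Then*

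$$\prod_n(1-p_n)\ge1-c,\qquad\text{and hence}\qquad\sum_np_n\le\ln\frac1{1-c}.$$

*Proof:* See Appendix B. ∎

Under NA, log-concavity is immediate from (2). Under CA, $P_n$ is the probability that at least $n$ SBSs cover the MU, and we have the following result.

**Lemma 3.** *Under CA, the sequence $P_n$ is log-concave for all $\alpha>2$ and $\delta>0$.*

*Proof:* See Appendix C. ∎

**Theorem 1.** *Under NA or CA, for all parameter values,*

$$H^U\ge(1-e^{-1})H^\star,\qquad S^U\ge\frac{1-e^{-(1+\kappa)}}{1+\kappa}\,S^\star. \tag{6}$$

*Under each association rule, the supremum of $H^\star/H^U$ over all parameters is exactly $e/(e-1)$.*

*Proof:* For $\beta>0$, apply Lemma 2 with $c=1-e^{-\beta}$ and insert $p_1,\dots,p_M$ into (5). This gives

$$(1-e^{-\beta})\bar H\le H^U+(\beta-1)\nu.$$

Taking $\beta=1$ and $\beta=1+\kappa$, and using Lemma 1, proves (6). Sharpness under NA is the case $\kappa=0$ of Theorem 3 below. Sharpness under CA is shown in Appendix G. ∎

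**Remark 1.** Some hypothesis on $P_n$ is necessary. Take $P_n=n^{-1/2}$ and $w_n\propto n^{-1/2}$ for $n\le M$, with $P_n=0$ afterwards. Splitting (1) at $n=1/p$ gives $h(p)\le3\sqrt p$. The Cauchy–Schwarz inequality then yields $\bar H/H^U\ge\frac13\sqrt{\ln M}$.

**Remark 2.** The first bound in (6) also holds for the optimal geographic caching of [3] in this network, with arbitrary known file popularities $w_1\ge w_2\ge\cdots$ and $Q$ files per SBS. At most $Q$ files share a best rank, so the proof of Lemma 1 gives $H^\star\le\sum_iw_iP_{\lceil i/Q\rceil}$. Store file $i$ with the probability $p_{\lceil i/Q\rceil}$ of Lemma 2, where $c=1-1/e$. These probabilities sum to at most $Q$, so they are realizable by [3, Fact 1].

### B. The NSP's Profit for a Given Channel

For the rest of this section we assume NA. With $x_v=bp_v$, (3) becomes

$$\Theta S^N=\max\Big\{\sum_vq_vg(x_v):\ x_v\ge0,\ F\sum_vx_v\le b\Big\}, \tag{7}$$

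where

$$g(x)=\varphi\Big(\frac x{1+x}\Big),\qquad\varphi(u)=u+\kappa u(1-u).$$

Let $\bar u$ maximize $\varphi$ on $[0,1]$, and put $\bar g=\varphi(\bar u)$. Explicitly,

$$(\bar u,\bar g)=(1,1)\ \text{ for }\kappa\le1,\qquad(\bar u,\bar g)=\Big(\frac{1+\kappa}{2\kappa},\frac{(1+\kappa)^2}{4\kappa}\Big)\ \text{ for }\kappa>1.$$

Let $\bar x=\bar u/(1-\bar u)\in(0,\infty]$. With $u=x/(1+x)$, we have $g'(x)=(1+\kappa-2\kappa u)(1-u)^2$. Thus $g$ is increasing and strictly concave up to $\bar x$, and decreasing afterwards. Its increasing branch has a convex inverse $X:[0,\bar g]\to[0,\bar x]$. Define

$$c_M=\max\Big\{c\ge0:\ cr\le\bar g,\ \sum_{n=1}^MX(cr^n)\le b\Big\}. \tag{8}$$

**Theorem 2.** *Assume NA, and fix $\alpha$, $\delta$, $\kappa\ge0$ and $M$. Over all preferences, all intensities and all $V,F$ with $VF=M$,*

$$\sup\frac{S^\star}{S^N}=\frac{1+\kappa}{c_M}.$$

*The case $\kappa=0$ gives the supremum of $H^\star/H^U$.*

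*Proof:* See Appendix D. ∎

**Remark 3.** For $\kappa=1$ we have $X(y)=(1-y)^{-1/2}-1$. The worst market has $F=1$ and preferences $q_v\propto(1-c_Mr^v)^{-3/2}$.

### C. General Case

We now let the channel and the number of items vary. Let $\kappa_0\approx1.23$ be the unique root in $(1,\infty)$ of

$$(\kappa-1)\ln\frac\kappa{\kappa-1}=2\ln2-1.$$

**Theorem 3.** *Assume NA, and fix $\alpha>2$ and $\kappa\ge0$. The supremum of $S^\star/S^N$ over all other parameters is*

$$R(\kappa)=\begin{cases}(1+\kappa)/\varphi(u_\kappa),&\kappa<\kappa_0,\\ 4\kappa/(1+\kappa),&\kappa\ge\kappa_0,\end{cases}$$

*where $u_\kappa$ is the unique solution in $(0,\bar u)$ of*

$$(\kappa-1)\ln(1-u)-(1+\kappa)\ln\Big(1-\frac{\kappa u}{1+\kappa}\Big)=1. \tag{9}$$

*In particular,*

$$R(0)=\frac e{e-1},\qquad R(1)=\frac e{2(\sqrt e-1)}.$$

*If contracts are arbitrary but leasing is blind, the supremum is $R_0(\kappa)=(1+\kappa)/\bar g$. We have $R(\kappa)>R_0(\kappa)$ if and only if $\kappa<\kappa_0$.*

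*Proof:* See Appendix E. ∎

**Remark 4.** For $\kappa\ge\kappa_0$, the worst case already arises with a single VR and a single item. Its cause is that an NSP confined to linear prices withholds SBSs to keep the rent high. Location information can still help in particular markets, but it creates no worse case.

## VI. Discussions of Other Settings

### A. Zipf Preferences

The preferences in Remark 3 do not follow the Zipf law used in [1]. Zipf preferences nevertheless come close to the limits.

**Proposition 1.** *Assume NA, $\kappa=1$, $F=1$ and $q_v\propto v^{-\gamma}$ with $0<\gamma<1$. For each $\alpha>2$, the suprema over $V$, $\delta$ and the intensities satisfy*

$$\sup\frac{H^\star}{H^U}\ge\Gamma(2-\gamma)\Big(\frac2\gamma-1\Big)^\gamma,\qquad\sup\frac{S^\star}{S^N}\ge\Gamma(2-\gamma)\Big(\frac3\gamma-1\Big)^\gamma,$$

*where $\Gamma$ is the gamma function.*

*Proof:* See Appendix F. ∎

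### B. Changing the Association Rule

Finally, we compare the profits computed in [1], which use NA, with those of informed leasing under CA. Subscripts indicate the association rule.

**Theorem 4.** *For $\kappa=1$ and all other parameter values,*

$$H^\star_{CA}\le2H^U_{NA},\qquad S^\star_{CA}\le\tfrac83S^N_{NA}.$$

*Neither constant can be reduced uniformly over the parameters, even for $V=1$.*

*Proof:* See Appendix G. ∎

## VII. Numerical Results

The table lists the sharp gains over the profits of [1] for $\kappa=1$. Contracts are arbitrary in every row.

| Competing scheme | Sum profit, over UPS | NSP's profit, over NUPS |
|---|---|---|
| Blind, NA | $1$ | $2$ |
| All positions known, NA | $e/(e-1)\approx1.582$ | $e/(2\sqrt e-2)\approx2.095$ |
| Positions and fading known, CA | $2$ | $8/3$ |

Proposition 1 gives about $1.556$ for the sum profit at $\gamma=0.4$, and about $2.066$ for the NSP's profit at $\gamma=0.75$. Both are within 2% of the second row.

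The simulations of [1] use $\alpha=4$ and $\delta=0.01$, for which $r\approx0.8445$. Solving (8) numerically with $M\to\infty$ gives $c_\infty\approx0.655$ for $\kappa=0$ and $c_\infty\approx1.021$ for $\kappa=1$. On this channel, under NA, the two gains are thus at most about $1.53$ and $1.96$, whatever the storage size and preferences.

## VIII. Conclusions

We have compared the leasing schemes of [1] with arbitrary contracts and informed assignments, in an interference-limited Poisson network with equally popular file groups. Uniform pricing secures a sharp fraction $1-1/e$ of the best sum profit under either association rule. Under nearest association, the worst-case gain in the NSP's profit is known exactly for every channel and surcharge.

Two questions remain open. The first is the exact gain at a fixed positive ratio $\zeta/\lambda$. The second is the NSP's exact gain when both schemes use CA. For $\kappa=1$, Theorem 1 bounds this gain by $2/(1-e^{-2})\approx2.313$, which we do not claim to be sharp.

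## Appendix A: Proof of Lemma 1

Condition on everything that an informed rule may use, including its randomization. Let $\eta_n$ be the conditional probability that the SBS of rank $n$ covers the typical MU, so that $\mathbb E\eta_n=P_n$.

Under CA, $\eta_n$ is an indicator and is nonincreasing in $n$. Under NA, the SBS at $y$ covers with conditional probability

$$(1+\delta)\prod_{y'\in\Phi}\big(1+\delta\|y\|^\alpha\|y'\|^{-\alpha}\big)^{-1},$$

which decreases with $\|y\|$. So $\eta_n$ is again nonincreasing.

Distinct items have distinct best ranks, since an SBS holds at most one item. By the rearrangement inequality, the conditional hit ratio is at most $\sum_{n\le M}w_n\eta_n$. Taking expectations gives $H^\star\le\bar H$.

For the limit, let each SBS find its nearest MU and store item $n$ if its rank at that MU is $n\le M$. Let $d$ be the largest distance from the typical MU to its $M$ best-ranked SBSs. If no other MU lies within distance $2d$ of the origin, these SBSs store items $1,\dots,M$ in order of rank. The other MUs form an independent PPP, so

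$$H^\star\ge\bar H-\mathbb E\big(1-e^{-4\pi\zeta d^2}\big).$$

The variable $\lambda d^2$ is finite, and its law does not depend on the intensities. The last term therefore vanishes as $\zeta/\lambda\to0$. ∎

## Appendix B: Proof of Lemma 2

Since $h$ increases continuously from $0$ to $P_1$, the $p_n$ exist and are nonincreasing. Define

$$L_k(p)=\sum_{j\ge0}(1-p)^jP_{k+j}.$$

Then $h(p)=pL_1(p)$ and

$$L_k(p)=P_k+(1-p)L_{k+1}(p). \tag{10}$$

We first show that $L_k/L_1$ is nondecreasing in $p$. By log-concavity, $\rho_j=P_{k+j}/P_{1+j}$ is nonincreasing over the indices with $P_{1+j}>0$. For $p>p'$, put $z=1-p$ and $z'=1-p'$, so that $z<z'$. Summing over those indices,

$$L_k(p)L_1(p')-L_k(p')L_1(p)=\sum_{i<j}P_{1+i}P_{1+j}(\rho_i-\rho_j)(z^iz'^j-z^jz'^i)\ge0.$$

Now set $y_k=cL_k(p_k)/L_1(p_k)$, so that $y_1=c$ and $y_k\ge0$. The equation defining $p_k$ reads $cP_k=p_kL_1(p_k)$. Using (10), and then $p_k\ge p_{k+1}$, we obtain

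$$y_k=p_k+(1-p_k)\frac{cL_{k+1}(p_k)}{L_1(p_k)}\ge p_k+(1-p_k)y_{k+1}.$$

Equivalently, $1-y_k\le(1-p_k)(1-y_{k+1})$. Iterating gives $1-c\le\prod_{k\le n}(1-p_k)$ for every $n$. The bound on the sum follows from $p\le-\ln(1-p)$. ∎

## Appendix C: Proof of Lemma 3

*Step 1: a random walk.* We derive the decomposition of [12] that we need. By the mapping theorem, the ordered received powers are, up to a common constant, $\xi_j=T_j^{-1/a}$. Here $T_1<T_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$. Rank $n$ covers the MU exactly when $\sum_{j\ne n}\xi_j/\xi_n\le1/\delta$.

Condition on $T_n$. The ratios $\xi_j/\xi_n$ with $j<n$ are, as an unordered set, independent copies of $Y=U^{-1/a}$, where $U$ is uniform on $(0,1)$. Independently, the ratios with $j>n$ form a PPP on $(0,1)$ with intensity $T_nay^{-a-1}$. Their sum has conditional Laplace transform $\exp(-T_n(\psi(z)-1))$, where

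$$\psi(z)=1+a\int_0^1(1-e^{-zy})y^{-a-1}\,dy.$$

Averaging over the gamma variable $T_n$ gives $\psi(z)^{-n}$. Let $Z\ge0$ have Laplace transform $1/\psi$, which is the case $n=1$. Then $P_n=D_n(1/\delta)$, where

$$D_n(t)=\Pr(Y_1+\dots+Y_{n-1}+Z_1+\dots+Z_n\le t) \tag{11}$$

and the summands are independent copies of $Y$ and $Z$.

*Step 2: the distribution function $G$ of $Z$ is concave on $[0,\infty)$.* Integration by parts gives $z\psi'(z)=a(\psi(z)-e^{-z})$, and hence

$$-\Big(\frac1\psi\Big)'=\frac az\Big(\frac1\psi-\frac{e^{-z}}{\psi^2}\Big).$$

Let $G_2$ be the distribution function of $Z_1+Z_2$. Uniqueness of Laplace transforms yields the identity of measures

$$t\,dG(t)=a\,[G(t)-G_2(t-1)]\,dt.$$

Also $G(0)=0$, since $\psi(z)\to\infty$ as $z\to\infty$. Thus $G$ is absolutely continuous, and so is $G_2$. The density $f(t)=a[G(t)-G_2(t-1)]/t$ is then locally absolutely continuous on $(0,\infty)$. Almost everywhere,

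$$tf'(t)=-(1-a)f(t)-aG_2'(t-1)\le0.$$

So $f$ is nonincreasing, as required.

*Step 3: $D_n(t)$ is log-concave in $t$.* By Step 2, $G^{-1}$ is convex on $(0,1)$. Every summand in (11) is therefore a convex function of its own uniform variable. Thus $D_n(t)$ is the volume of the sublevel set $K_t$ of a convex function on $(0,1)^{2n-1}$. For $0<\theta<1$, we have $K_{\theta t+(1-\theta)t'}\supseteq\theta K_t+(1-\theta)K_{t'}$. The Brunn–Minkowski inequality gives

$$D_n(\theta t+(1-\theta)t')\ge D_n(t)^\theta D_n(t')^{1-\theta}.$$

*Step 4: $D_n(t)$ is log-concave in $n$.* With $W=Y+Z$ for independent $Y$ and $Z$, we have $D_{n+1}(t)=\mathbb ED_n(t-W)$. By Step 3, for each $y\ge0$ the ratio $D_n(t-y)/D_n(t)$ is nondecreasing on $\{D_n>0\}$. Hence so is $D_{n+1}/D_n$. If $D_n(t)>0$, it follows that

$$D_{n+1}(s)\le\frac{D_{n+1}(t)}{D_n(t)}D_n(s)\qquad\text{for all }s\le t,$$

where both sides vanish if $D_n(s)=0$. Setting $s=t-W$ and averaging gives $D_{n+2}(t)D_n(t)\le D_{n+1}(t)^2$. This also holds trivially if $D_n(t)=0$. Take $t=1/\delta$. ∎

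## Appendix D: Proof of Theorem 2

By Lemma 1, we must show that $\inf S^N/\bar H=c_M$. Recall that $\Theta\bar H=\sum_nw_nr^n$.

Give item $n$ the amount $x_n=X(c_Mr^n)$. Then $\sum_nx_n\le b$ and $\sum_nw_ng(x_n)=c_M\Theta\bar H$. Replace the amounts of the $F$ items of each VR by their average. The result is feasible in (7). The objective does not decrease, because $g$ is concave up to $\bar x$. Hence $S^N\ge c_M\bar H$.

For the converse, take $F=1$ and $V=M$. If $c_Mr=\bar g$, then $\Theta S^N\le\bar g$ and $\Theta\bar H\ge q_1r$. So $S^N/\bar H\le c_M/q_1$, and we let $q_1\to1$.

If $c_Mr<\bar g$, then every $x_n<\bar x$, and the maximality of $c_M$ forces $\sum_nx_n=b$. Choose $q_n=\mu/g'(x_n)$, with $\mu$ normalizing the sum to one. These preferences are positive and decreasing. The tangent to $g$ at $x_n$ lies above $g$ on all of $[0,\infty)$, because $g$ is concave up to $\bar x$ and decreasing afterwards. Every feasible $\mathbf x'$ in (7) therefore satisfies

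$$\sum_nq_ng(x_n')\le\sum_nq_ng(x_n)+\mu\sum_n(x_n'-x_n)\le c_M\Theta\bar H.$$

Thus $S^N=c_M\bar H$ in this market. ∎

## Appendix E: Proof of Theorem 3

Define

$$J(c)=\int_0^c\frac{X(y)}y\,dy,\qquad c^\star=\max\{c\in[0,\bar g]:J(c)\le1\}.$$

Since $X$ is convex and $X(0)=0$, the ratio $X(y)/y$ is nondecreasing. For $0<y\le\bar g$, this gives

$$\frac{X(ry)}b\le J(y)-J(ry)\le(1-r)X(y). \tag{12}$$

Summing the left inequality over $y=c^\star r^{n-1}$, $n\ge1$, gives $\sum_nX(c^\star r^n)\le bJ(c^\star)\le b$. Hence $c_M\ge c^\star$ for every $M$ and $\delta$.

The numbers $c_M$ are nonincreasing. Their limit $c_\infty$ satisfies $c_\infty r\le\bar g$ and $\sum_nX(c_\infty r^n)\le b$. Summing the right inequality of (12) over $y=c_\infty r^n$ gives $J(c_\infty r)\le(1-r)b=r<1$. Therefore

$$c^\star\le c_\infty\le c^\star/r.$$

Letting $\delta\to0$ and using Theorem 2, we get $R(\kappa)=(1+\kappa)/c^\star$.

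To evaluate $J$, substitute $y=\varphi(t)$, for which $X(y)=t/(1-t)$. Then

$$J(\varphi(u))=\int_0^u\Big(\frac{1-\kappa}{1-t}+\frac{\kappa(1+\kappa)}{1+\kappa-\kappa t}\Big)dt,$$

which is the left side of (9). Thus $J(\bar g)=\infty$ for $\kappa<1$, and $J(\bar g)=2\ln2$ for $\kappa=1$. For $\kappa>1$,

$$J(\bar g)=2\ln2-(\kappa-1)\ln\frac\kappa{\kappa-1}.$$

The function $t\ln(1+1/t)$ increases strictly from $0$ to $1$ on $(0,\infty)$. So $J(\bar g)>1$ exactly when $\kappa<\kappa_0$. In that case $c^\star=\varphi(u_\kappa)<\bar g$, and otherwise $c^\star=\bar g$.

For $\kappa=0$, we find $c^\star=1-e^{-1}$. For $\kappa=1$, we find $u_1=2(1-e^{-1/2})$ and $c^\star=4(\sqrt e-1)/e$.

It remains to treat blind leasing, where the best contract yields $(1+\kappa)H^U$. Write the UPS allocation as $u_v=x_v/(1+x_v)$, so that $\Theta H^U=\sum_vq_vu_v$. Replacing $u_v$ by $\bar uu_v$ preserves feasibility in (7), and $\varphi(\bar uu_v)\ge\bar gu_v$ by concavity. Hence $S^N\ge\bar gH^U$. For $V=F=1$, we have $\Theta H^U=r$ and $\Theta S^N\le\bar g$. Letting $r\to1$ shows that $R_0(\kappa)=(1+\kappa)/\bar g$. ∎

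## Appendix F: Proof of Proposition 1

Both ratios are unchanged if the preferences are rescaled. Take $q_v=(v/b)^{-\gamma}$ and $V=\lceil b^2\rceil$, and let $\delta\to0$, so that $b\to\infty$. Since $r\ge e^{-1/b}$,

$$\frac{\Theta\bar H}b\ge\int_{1/b}^bt^{-\gamma}e^{-t}\,dt\longrightarrow\Gamma(1-\gamma).$$

The values $\Theta H^U$ and $\Theta S^N$ are given by (7) with $g(x)=1-(1+x)^{-m}$, for $m=1$ and $m=2$ respectively. Put $t_0=(m+1)/\gamma-1$ and $\mu=mt_0^{-\gamma}$, and define

$$\chi(t)=\max_{x\ge0}\,[t^{-\gamma}g(x)-\mu x].$$

This function is nonnegative and nonincreasing. The maximizer is $x(t)=\big((t_0/t)^{\gamma/(m+1)}-1\big)^+$, and $\int_0^\infty x(t)\,dt=1$. The value of (7), divided by $b$, is thus at most

$$\mu+\frac1b\sum_v\chi(v/b)\le\mu+\int_0^\infty\chi(t)\,dt=\int_0^{t_0}t^{-\gamma}g(x(t))\,dt=\frac{mt_0^{-\gamma}}{1-\gamma}.$$

By Lemma 1, the numerators of the two gains approach $m\bar H$. Their suprema are therefore at least $(1-\gamma)\Gamma(1-\gamma)t_0^\gamma=\Gamma(2-\gamma)t_0^\gamma$. ∎

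## Appendix G: Proof of Theorem 4 and of Sharpness under CA

*Upper bounds.* Put $\theta_n=\min\{1,(1/C-n+1)^+\}$. Under CA,

$$\sum_{n\le k}P_n\le\min\{k,1/C\}=\sum_{n\le k}\theta_n\qquad\text{for all }k.$$

Since the $w_n$ are nonincreasing, summation by parts gives $\bar H_{CA}\le\sum_nw_n\theta_n$.

The probabilities $p_n=C\theta_n$ sum to at most one. Under NA, since $\Theta\theta_n\le1$,

$$h(p_n)=\frac{\theta_n}{1+\Theta\theta_n}\ge\frac{\theta_n}2,\qquad p_nh'(p_n)=\frac{\theta_n}{(1+\Theta\theta_n)^2}\ge\frac{\theta_n}4.$$

Hence $H^U_{NA}\ge\frac12\bar H_{CA}$. For $\kappa=1$ the function $g$ is concave, so averaging within each VR, as in Appendix D, gives $S^N_{NA}\ge\frac34\bar H_{CA}$. Both upper bounds now follow from Lemma 1.

*Matching example.* Take $V=1$, $F=M$ and $\delta=(1-a)/M$. Let $a\uparrow1$ with $M$ fixed. From $y-y^2/2\le1-e^{-y}\le y$, we obtain

$$1+az-\frac{a(1-a)^2z^2}{2(2-a)}\le\psi((1-a)z)\le1+az.$$

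So $(1-a)Z$ converges in law to a unit exponential variable. Also $(1-a)Y\to0$ in probability. By (11), under CA we get $P_n\to\Pr(\mathcal P\ge n)$, where $\mathcal P$ is Poisson with mean $M$.

The items are equally popular, so $p_n=1/M$ solves (4). Dominated convergence in (1) gives

$$H^U_{CA}\to1-e^{-1},\qquad\bar H_{CA}\to\frac{\mathbb E\min\{\mathcal P,M\}}M\ge1-M^{-1/2}.$$

In the same limit, $C\to1/M$ and $\Theta\to1$. Thus $H^U_{NA}\to1/2$ and, for $\kappa=1$, $S^N_{NA}\to3/4$.

Apply Lemma 1 and let $M\to\infty$. The ratios $H^\star_{CA}/H^U_{CA}$, $H^\star_{CA}/H^U_{NA}$ and $S^\star_{CA}/S^N_{NA}$ approach $e/(e-1)$, $2$ and $8/3$, respectively. ∎
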